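# Power and Limits of Approximately Teaching a Gaussian Kernel Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

No finite set of examples determines a perceptron with a Gaussian kernel, so this learner can only be taught approximately. Kumar, Zhang, Singla and Chen showed that $d^{O(\log^2(1/\epsilon))}$ examples achieve loss $\epsilon$ in dimension $d$, under one assumption on the target and another on the learner's output. They left open how to remove the assumptions and tighten the bound. We determine the approximate teaching dimension without either assumption.

For fixed $d$ and unrestricted labels, it is asymptotic to $\frac1{d!}\big(2\ln(1/\epsilon)/\ln\ln(1/\epsilon)\big)^d$. If the labels must agree with the target, it is $\Theta(\epsilon^{-d/(d+2)})$, with no logarithmic gap. In unbounded dimension, it is $\Theta(\epsilon^{-2})$. Our optimal truthful teacher plans with deliberately imperfect local models of the learner and does not need to know the learner's kernel.

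## 1 Introduction

The teaching dimension counts the examples that a helpful teacher needs in order to bring a given learner to a given target [Goldman and Kearns, 1995]. For linear learners it is well understood [Liu and Zhu, 2016]. Kernel methods are the natural next case, and they raise a new difficulty. With a Gaussian kernel the feature space is infinite-dimensional, so every finite sample leaves infinitely many directions unconstrained.

Kumar et al. [2021] therefore introduced the *approximate* teaching dimension, which asks only that the learner's expected perceptron loss be within $\epsilon$ of the target's. Their bound of $d^{O(\log^2(1/\epsilon))}$ rests on two assumptions. The decision boundary of a truncation of the target must contain enough points with linearly independent features. The learner must also return a kernel expansion with bounded coefficients. They asked for weaker assumptions and a tighter bound, and we know of no matching lower bound.

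### 1.1 Approach and contributions

We study the following question: *how many examples does approximate teaching take when the target is arbitrary and the learner may return any minimizer of its loss?*

Our approach resembles an idea of Devidze et al. [2020]. A teacher who plans with the wrong feature map can still succeed, provided that it aims at a slightly tighter tolerance and that smoothness limits the effect of perturbing an example. There, the wrong representation is imposed on the teacher. Here, the teacher chooses it. We replace the learner by finite-dimensional surrogates, one for each location and each size of error, and teach all the surrogates at once.

- With unrestricted labels, we find the approximate teaching dimension including its leading constant. The optimal set ignores the target, which shows that the definition needs a truthfulness requirement (Section 3).
- With truthful labels, the order is exactly $\epsilon^{-d/(d+2)}$. This is our main result. The upper bound holds for every target and every realizable distribution of bounded support. The lower bound holds for every nonzero finite kernel expansion (Section 4.1).
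- Over all dimensions, both quantities are $\Theta(\epsilon^{-2})$ (Section 4.2).

### 1.2 Related work on teaching kernel learners

The closest work is Kumar et al. [2021]. Two of their devices reappear here: truncating the Taylor features of the kernel (see also Cotter et al. [2011]), and presenting a boundary point with both labels. Their assumption on the learner excludes some minimizers, so our lower bounds do not contradict their theorem.

The remaining tools are classical. Powers of $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ are familiar from the approximation theory of Gaussian spaces [Kühn, 2011]. We use Fekete points for stable interpolation, and hitting sets in the style of Haussler and Welzl [1987]. Counting critical points through polynomial approximation is an idea from Yomdin's quantitative Sard theory [Yomdin and Comte, 2004]. Blocking long thin regions with few points is the theme of work on dense forests [Solomon and Weiss, 2016]. Our contribution is to combine these tools across scales so that no logarithmic factor is lost.

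## 2 Problem Formulation

### 2.1 Task and representation

Instances lie in $\mathbb R^d$. After rescaling, the kernel is $K(x,x')=e^{-|x-x'|^2/2}$. Write $G(x)=e^{-|x|^2/2}$. The reproducing kernel Hilbert space $\mathcal H$ consists of the functions
$$f(x)=G(x)\sum_{\alpha\in\mathbb N^d}c_\alpha x^\alpha\qquad\text{with}\qquad \|f\|^2=\sum_\alpha \alpha!\,c_\alpha^2<\infty \tag{1}$$
[Steinwart et al., 2006].

The target is a function $f^*\in\mathcal H$. The data distribution $P$ is supported on $Q\times\{-1,+1\}$, where $Q=[-R,R]^d$, and it is *realizable*: $yf^*(x)\ge0$ almost surely. We also write $P$ for its marginal on $Q$. The expected perceptron loss is
$$L(f)=\mathbb E_{(x,y)\sim P}\max\{-yf(x),0\},$$
so $L(f^*)=0$. We call $P$ *spread* if its marginal dominates a positive multiple of Lebesgue measure on some cube. Only lower bounds use this property.

### 2.2 Learner model

Given a finite set $D$ of labeled examples, the learner returns any unit-norm minimizer of $\sum_{(x,y)\in D}\max\{-yf(x),0\}$. A normalization is needed because the loss is homogeneous in $f$.

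Some unit-norm function vanishes at all instances in $D$, so the minimum is zero. The possible outputs are therefore exactly the unit-norm functions *consistent* with $D$, meaning that $yf(x)\ge0$ for all $(x,y)\in D$.

### 2.3 Approximate teaching

**Definition 1** (after Kumar et al. [2021]). A set $D$ is an *$\epsilon$-teaching set* if $|L(f)-L(f^*)|\le\epsilon$ for every possible output $f$. The smallest size of such a set is $\mathrm{TD}_\epsilon(f^*,P)$.

**Definition 2** (truthful). A set $D$ is *truthful* if $f^*$ is consistent with it. In particular, a zero of $f^*$ may carry either label or both. The smallest size of a truthful $\epsilon$-teaching set is $\mathrm{TD}^{\rm true}_\epsilon(f^*,P)$.

Realizability is necessary for these quantities to be finite for all $\epsilon>0$. Indeed, an orthonormal sequence of functions vanishing on $D$ is uniformly bounded and tends to zero pointwise. Its loss tends to zero, so $D$ fails whenever $L(f^*)>\epsilon$.

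## 3 Teaching with Unrestricted Labels

Let $k_\epsilon=2\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.

**Theorem 1.** *Fix $d$ and $R$, and let $\epsilon\to0$.*

1. *Uniformly over all targets and realizable distributions, $\mathrm{TD}_\epsilon(f^*,P)\le(1+o(1))\,k_\epsilon^d/d!$.*
2. *For every target and every spread realizable $P$, $\mathrm{TD}_\epsilon(f^*,P)\ge(1-o(1))\,k_\epsilon^d/d!$.*

All proofs appear in the Appendix.

Theorem 1 answers the question for Definition 1, and it also exposes a weakness of that definition. The optimal set does not depend on $f^*$. It forces the learner's output to be tiny throughout $Q$, which makes the loss tiny as well. Truthfulness rules this out, because a multiple of the target then remains a possible output.

## 4 Teaching with Truthful Labels

### 4.1 Fixed dimension

**Theorem 2.** *Fix $d$ and $R$.*

1. *There is a constant $C$ such that, for every target, every realizable $P$ and every $\epsilon\in(0,1)$,*
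$$\mathrm{TD}^{\rm true}_\epsilon(f^*,P)\le C\epsilon^{-d/(d+2)}.$$
2. *Let $f^*=\sum_{i=1}^m a_iK(z_i,\cdot)$ be any nonzero finite expansion, and let $P$ be spread and realizable. There is $c>0$ such that, for all sufficiently small $\epsilon$,*
$$\mathrm{TD}^{\rm true}_\epsilon(f^*,P)\ge c\,\epsilon^{-d/(d+2)}.$$

The exponent has a simple source. Any $h^{-d}$ examples leave a hole of radius about $h$. Inside it, the learner can take the wrong sign to depth $h^2$, which costs $h^{d+2}$.

The work lies in showing that nothing worse can happen. A grid limits the depth of an error to $O(h^2)$, but an error region can run between grid points for a long distance. Random examples block long regions but leave holes that are too large by a logarithmic factor. We instead treat each depth $\delta h^2$ separately, using local quadratic surrogates. The number of relevant surrogates in a window depends on $\delta$ but not on $h$. As a result, both the number of examples and the loss are summable over dyadic $\delta$.

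The teacher needs very little knowledge of the learner. Write $Q_j=[-R-j,R+j]^d$.

**Definition 3** (smooth hypothesis). Let $r=50d^3$. A function $f\in C^r(\mathbb R^d)$ is *smooth* if it and all its partial derivatives of order at most $r$ are bounded by $1$ in absolute value on $Q_4$.

**Proposition 1.** *There are $C,h_0>0$, depending only on $d$ and $R$, with the following property. For every continuous $f^*$, every realizable $P$ and every $h\le h_0$, there is a truthful set $D$ with $|D|\le Ch^{-d}$ such that every smooth $f$ consistent with $D$ satisfies $L(f)\le Ch^{d+2}$.*

One teaching set therefore serves all Gaussian bandwidths above any fixed value. It also serves any other model class with uniformly bounded derivatives up to order $r$.

### 4.2 Unbounded dimension

The constants above depend on $d$. The next result gives the worst case over all dimensions. Its first part is a direct consequence of a standard generalization bound.

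**Theorem 3.** *Let $0<\epsilon\le1/7$ and $m=\lfloor1/(44\epsilon^2)\rfloor$.*

1. *In every dimension, $\mathrm{TD}_\epsilon\le\mathrm{TD}^{\rm true}_\epsilon\le\lceil4/\epsilon^2\rceil$.*
2. *If $d\ge m$ and the marginal of $P$ is uniform on $m$ standard basis vectors, then $\mathrm{TD}_\epsilon>m/2$ for every target.*

## 5 Conclusions

We determined the approximate teaching dimension of the Gaussian kernel perceptron when any minimizer may be returned. In fixed dimension, it is polylogarithmic in $1/\epsilon$ if the teacher may mislabel examples, and of order $\epsilon^{-d/(d+2)}$ otherwise. A polylogarithmic guarantee for truthful teaching must therefore restrict how the learner chooses among minimizers.

Our upper bounds hold under any such restriction. Our lower bounds need not, and we have not determined the optimal rate for a learner confined to the span of the teaching points.

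## A Proof of Theorem 1

Throughout the Appendix, $C$ and $c$ are positive constants whose values may change between lines. In upper bounds they depend only on $d$ and $R$. In lower bounds they may also depend on $f^*$ and $P$.

By Stirling's formula, if $k=(\lambda+o(1))k_\epsilon$ for a fixed $\lambda>0$, then
$$e^{\pm Ck}/\sqrt{k!}=\epsilon^{\lambda+o(1)}. \tag{2}$$

**Proof of part 1.** Take the nodes $x_\alpha=\alpha/k$ for $\alpha\in\mathbb N^d$ with $|\alpha|\le k$. Put $\alpha_0=k-|\alpha|$, $u_i=kx_i$ for $i\ge1$, and $u_0=k-\sum_{i\ge1}u_i$. The Lagrange polynomials of degree $k$ for these nodes are
$$\ell_\alpha(x)=\prod_{i=0}^d\binom{u_i}{\alpha_i}.$$
Since $|\binom ua|\le2^{\lceil|u|\rceil+a}$, we have $\sum_\alpha|\ell_\alpha|\le e^{Ck}$ on $Q_1$.

Let $z$ be the point with $u_i=1/(2d)$ for all $i\ge1$, so that $u_0=k-\frac12$. For $0\le a\le k$,
$$\left|\binom{1/(2d)}{a}\right|\ge\frac1{4dk^2},\qquad \binom{k-1/2}{a}\ge\frac1{2k}.$$
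Hence $|\ell_\alpha(z)|\ge e^{-Ck}$. The teaching set consists of $(z,-1)$ and the examples $(x_\alpha,\operatorname{sign}\ell_\alpha(z))$. It has $\binom{k+d}{d}+1$ elements.

Let $f=GF$ be a possible output, and let $p$ be the part of $F$ of degree at most $k$. By (1) and Cauchy–Schwarz, on $Q_1$ we have
$$|F-p|\le\Big(\sum_{j>k}|x|^{2j}/j!\Big)^{1/2}\le\eta:=e^{Ck}/\sqrt{k!}.$$
Consistency gives $F(z)\le0$ and $\ell_\alpha(z)F(x_\alpha)\ge0$ for every $\alpha$. Interpolating $p$ gives
$$\sum_\alpha\ell_\alpha(z)F(x_\alpha)\le p(z)+e^{Ck}\eta\le(1+e^{Ck})\eta.$$
Every term on the left is nonnegative, so $|F(x_\alpha)|\le e^{Ck}\eta$ for every $\alpha$. Interpolating $p$ once more yields $|f|\le|F|\le e^{Ck}/\sqrt{k!}$ on $Q$.

By (2), $k=\lceil\lambda k_\epsilon\rceil$ suffices for any fixed $\lambda>1$ and all small $\epsilon$.

**Proof of part 2.** Suppose that $|D|<\binom{k+d}{d}$. Then some nonzero polynomial $p=\sum c_\alpha x^\alpha$ of degree at most $k$ vanishes at all instances in $D$. Both $f=Gp/\|Gp\|$ and $-f$ are possible outputs, and
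$$L(f)+L(-f)=\mathbb E|f|.$$

Let $Q_\circ$ be a cube on which $P$ dominates a positive multiple of Lebesgue measure. Expand $p$ in the orthonormal tensor Legendre polynomials of $Q_\circ$. Those of degree at most $k$ are bounded by $C(2k+1)^{d/2}$ on $Q_\circ$. Each Legendre coefficient of $p$ is therefore at most $C(2k+1)^{d/2}\int_{Q_\circ}|p|$ in absolute value. By the three-term recurrence, the monomial coefficients of these Legendre polynomials are at most $e^{Ck}$. Thus
$$\Big(\sum c_\alpha^2\Big)^{1/2}\le e^{Ck}\int_{Q_\circ}|p|.$$

Equation (1) gives $\|Gp\|^2\le k!\sum c_\alpha^2$. Hence one of $\pm f$ has loss at least $e^{-Ck}/\sqrt{k!}$. By (2), this exceeds $\epsilon$ when $k=\lfloor\lambda k_\epsilon\rfloor$, for any fixed $\lambda\in(0,1)$ and all small $\epsilon$. ∎

## B Proof of Proposition 1

Let $y(x)=\operatorname{sign}f^*(x)$, with $y(x)=1$ on the zero set $Z$ of $f^*$. For a smooth $f$, define its *violation* by
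$$v(x)=-y(x)f(x).$$
Put $\tau=h^{d+2}$ and $a=1/(4d+3)$. We take $h$ small enough in terms of $d$ and $R$.

We build $D$ in four steps, none of which depends on $f$. To *add a point* $x$ means to add the truthful example $(x,y(x))$. In every claim, $f$ is smooth and consistent with $D$, so $v\le0$ at each added point.

We use the following elementary fact.

**Lemma 1.** *Let $\mu$ be a finite measure on $B$. Any $M\ge1$ measurable subsets of $B$, each of measure at least $m$, can all be hit using at most $C(\mu(B)/m)\ln(2M)$ points.*

*Proof.* Draw $\lceil(\mu(B)/m)\ln(2M)\rceil$ independent points from $\mu/\mu(B)$ and apply a union bound. The ceiling is absorbed by $C$ because $\mu(B)\ge m$. ∎

### Step 1: The decision boundary

Consider a closed cell $T$ of the grid $h\mathbb Z^d$ that meets both $Q_3$ and $Z$. Restrict the polynomials of degree less than $r$ to the compact set $Z\cap T$, and let $p_1,\dots,p_n$ be a basis of the resulting space. Then $n\le C$.

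Choose $z_1,\dots,z_n\in Z\cap T$ to maximize $|\det(p_i(z_j))|$. By Cramer's rule, every polynomial $p$ of degree less than $r$ satisfies
$$\sup_{Z\cap T}|p|\le n\max_j|p(z_j)|.$$
Include each $z_j$ in $D$ with both labels. Over all cells, this uses $O(h^{-d})$ truthful examples.

Consistency forces $f(z_j)=0$. On $T$, the function $f$ is within $Ch^r$ of its Taylor polynomial. Therefore
$$|f|\le Ch^r\le\tau\quad\text{on }Z\cap Q_3. \tag{3}$$

**Lemma 2.** *Let $S\subseteq Q_3$ be connected, let $x\in S$, and put $g=-y(x)f$. If $g>\tau$ on $S$, then $v=g$ on $S$.*

*Proof.* By (3), $S$ misses $Z$. The continuous function $f^*$ therefore has constant sign on $S$. ∎

### Step 2: Violations are shallow and flat

Add all points of $h\mathbb Z^d\cap Q_3$. This uses $O(h^{-d})$ examples.

**Lemma 3.** *We have $v\le2d^2h^2$ on $Q_2$. Moreover, if $x\in Q_1$ and $v(x)>\tau$, then $|\nabla f(x)|\le3d^2h$.*

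*Proof.* Put $g=-y(x)f$. Its Hessian has operator norm at most $d$.

Suppose that $x\in Q_2$ and $g(x)>2d^2h^2$. Since $x$ is a convex combination of the corners of its grid cell, some corner $z$ satisfies $\nabla g(x)\cdot(z-x)\ge0$. On the segment $[x,z]$ we then have
$$g\ge g(x)-d^2h^2/2>\tau.$$
Lemma 2 gives $v(z)>0$, which contradicts consistency.

Now suppose that $x\in Q_1$, $g(x)>\tau$ and $|\nabla g(x)|>3d^2h$. Let $e$ be the unit vector in the gradient direction. For $0\le s\le h$,
$$g(x+se)\ge g(x)+s(3d^2h-ds/2)>\tau.$$
Lemma 2 gives $v(x+he)>2d^2h^2$, which contradicts the first assertion. ∎

### Step 3: Surrogates for each depth

Carry out this step for every $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge h^a$. Set
$$t=\delta h^2,\qquad w=C_0\delta^{-d}h,\qquad m=\delta^{-1/4}h^d,\qquad \gamma=\frac{t}{w^2}=\frac{\delta^{2d+1}}{C_0^2},$$
where $C_0\ge1$ is a sufficiently large constant depending only on $d$. By the choice of $a$, the four quantities
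$$w,\qquad w^3/t,\qquad h/\gamma^2,\qquad \tau/t \tag{4}$$
tend to zero with $h$, uniformly in $\delta$.

**Construction.** Choose a maximal $w$-separated subset of $Q$, and call the balls of radius $2w$ about its points *windows*. The windows lie in $Q_1$ and have bounded overlap. For every $x\in Q$, some window contains the ball $B(x,w)$.

For each window $B$, consider the polynomials of degree at most two that are bounded by $22d^2w^2$ on $B$. Fix a $t/16$-net $\mathcal N_B$ of this set in the supremum norm on $B$. The usual volume bound gives
$$\ln(2|\mathcal N_B|)\le C\ln(2/\delta).$$
This bound does not involve $h$.

Let $\mu$ be the sum of $P$ and Lebesgue measure on $Q_1$. For $q\in\mathcal N_B$, put
$$W_q=\{z\in B:-y(z)q(z)>t/4\}.$$
Using Lemma 1, add points that hit every $W_q$ with $\mu(W_q)\ge m$.

Summed over windows, this uses at most $Ch^{-d}\delta^{1/4}\ln(2/\delta)$ examples. Summed over $\delta$, it uses $O(h^{-d})$ examples.

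**Analysis.** Write $V=\{x\in Q:v(x)>t\}$ and $\rho=\gamma/(2d^2)$.

**Lemma 4.** *Let $x\in V$ and $g=-y(x)f$. Then $\nabla^2g\preceq-\frac\gamma2I$ on $B(x,\rho)$, and $P(V\cap B(x,\rho))<m$.*

*Proof.* Let $B$ be a window containing $B(x,w)$. By Lemma 3, the quadratic Taylor polynomial of $f$ at $x$ is bounded on $B$ by
$$2d^2h^2+12d^2hw+8dw^2\le22d^2w^2.$$
Its error on $B$ is at most $Cw^3\le t/16$, by (4). Hence some $q\in\mathcal N_B$ is within $t/8$ of $f$ on $B$, and
$$B\cap\{v>3t/8\}\subseteq W_q\subseteq\{v>t/8\}.$$
Thus $W_q$ contains no added point, which forces
$$\mu\big(B(x,w)\cap\{v>3t/8\}\big)<m. \tag{5}$$

We next claim the following.

> (∗) There is no segment of length $w/2$ starting at $x$ on which $g\ge3t/4$.

Suppose that there is one. By Lemmas 2 and 3, $|\nabla g|\le3d^2h$ along it. Consider the tube of radius $b=\delta h/(16d^2)$ around the segment. This tube lies in $B(x,w)$, and on it
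$$g\ge3t/4-3d^2hb-db^2/2\ge t/2.$$
By Lemma 2, $v\ge t/2$ on the tube. Its volume is at least
$$c_d\,wb^{d-1}=c'_d\,C_0\,\delta^{-1}h^d,$$
where $c_d,c'_d>0$ depend only on $d$. This is at least $m$ once $C_0\ge1/c'_d$, contradicting (5). The claim follows.

Now suppose that $e^\top\nabla^2g(x)e>-\gamma$ for some unit vector $e$. Choose its sign so that $\nabla g(x)\cdot e\ge0$. For $0\le s\le w/2$,
$$g(x+se)\ge t-\gamma w^2/8-Cw^3\ge3t/4,$$
contradicting (∗). So $\nabla^2g(x)\preceq-\gamma I$. The Hessian is $d^2$-Lipschitz in operator norm, which gives the first assertion.

Finally, let $z\in V\cap B(x,\rho)$. By the first assertion, applied at $x$ and at $z$, both $-y(x)f$ and $-y(z)f$ have negative definite Hessians at $z$. Hence $y(z)=y(x)$ and $g(z)>t$. By concavity, $g>t$ on $[x,z]$, so (∗) gives $|z-x|<w/2$. The second assertion now follows from (5). ∎

**Lemma 5.** *We have $P(V)\le C\delta^{-1/2}h^d$.*

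*Proof.* Let $x_1,\dots,x_J$ be a maximal $\rho$-separated subset of $V$. By Lemma 4, $P(V)\le Jm$. It remains to show that $J\le C\delta^{-1/4}$.

The open balls $B(x_j,\rho/2)$ are disjoint. Put $g_j=-y(x_j)f$. On the boundary of the $j$th ball, Lemmas 3 and 4 together with (4) give
$$g_j\le g_j(x_j)+\tfrac32d^2h\rho-\frac{\gamma\rho^2}{16}\le g_j(x_j)-\theta,\qquad\text{where }\ \theta=\frac{\gamma\rho^2}{32}=\frac{\gamma^3}{128d^4}. \tag{6}$$

Cover $Q$ by $O(s^{-d})$ subcubes of side at most $s=\gamma^{4/r}$, and note that $s\ge\rho$. On the $\rho$-neighborhood of one subcube, $f$ is within $C_ds^r=C_d\gamma^4$ of a polynomial $p$ of degree less than $r$, where $C_d$ depends only on $d$. Since $\gamma\le C_0^{-2}$, this error is at most $\theta/4$ when $C_0$ is large.

By Sard's theorem, adding an arbitrarily small generic linear function to $p$ makes all its critical points nondegenerate. Do so while keeping the error at most $\theta/3$.

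For each $x_j$ in the subcube, (6) shows that $-y(x_j)p$ is larger at $x_j$ than anywhere on the boundary of $B(x_j,\rho/2)$. So $p$ has a critical point inside that ball. By Bézout's inequality, $p$ has at most $r^d$ nondegenerate critical points. Therefore
$$J\le Cs^{-d}\le C\delta^{-4d(2d+1)/r}\le C\delta^{-1/4},$$
where the last step uses $r=50d^3$. ∎

### Step 4: Very shallow violations

For depths below those handled in Step 3, a cruder surrogate suffices. Put $\beta=a/(d+1)$, and note that $\beta r>d+2$. Divide $Q$ into $O(h^{-\beta d})$ subcubes of side at most $h^\beta$.

On each subcube $B$, fix a $\tau/2$-net of the polynomials of degree less than $r$ that are bounded by $2$ on $B$. It has at most $h^{-C}$ elements. For each element $q$, put
$$W'_q=\{z\in B:-y(z)q(z)>\tau\}.$$
Add points that hit every $W'_q$ with $P(W'_q)\ge h^{d-\beta}$. By Lemma 1, the total number added is at most $Ch^{\beta-d}\ln(1/h)=O(h^{-d})$.

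On each subcube, the Taylor error of $f$ is at most $Ch^{\beta r}\le\tau/2$. So some $q$ in the net is within $\tau$ of $f$, and
$$B\cap\{v>2\tau\}\subseteq W'_q\subseteq\{v>0\}.$$
This $W'_q$ contains no added point, so its probability is less than $h^{d-\beta}$. Summing over subcubes,
$$P(v>2\tau)\le Ch^{-\beta d}h^{d-\beta}=Ch^{d-a}. \tag{7}$$

### Bounding the loss

The four steps use $O(h^{-d})$ truthful examples in total.

Outside $Z$, the label equals $y(x)$ almost surely. On $Z$, the loss is at most $\tau$ by (3). Let $\delta_{\min}<2h^a$ be the smallest value used in Step 3. Split the violations into three groups:

- depths at most $2\tau$;
- depths in $(2\tau,\delta_{\min}h^2]$, whose probability is bounded by (7);
- the dyadic bands above $\delta_{\min}h^2$, whose probabilities are bounded by Lemma 5.

By Lemma 3, the top band can be taken to be $(h^2,2d^2h^2]$. Hence
$$L(f)\le3\tau+\delta_{\min}h^2\cdot Ch^{d-a}+\sum_\delta 2d^2\delta h^2\cdot C\delta^{-1/2}h^d\le Ch^{d+2}.\qquad∎$$

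## C Proof of Theorem 2

**Proof of part 1.** By the reproducing property,
$$|\partial^\alpha f(x)|\le\|f\|\,\|\partial_x^\alpha K(x,\cdot)\|.$$
The last factor is finite and independent of $x$. So there is a constant $C_1=C_1(d)$ such that $f/C_1$ is smooth for every unit-norm $f$. Apply Proposition 1 with $h=c\,\epsilon^{1/(d+2)}$ for a sufficiently small $c$.

**Proof of part 2.** For every polynomial $q$ of degree at most two, the product $qK(z_i,\cdot)$ is a linear combination of derivatives of $K(z,\cdot)$ with respect to $z$, taken at $z=z_i$. Hence $qf^*\in\mathcal H$, and $\|qf^*\|$ stays bounded when the coefficients of $q$ do.

The target is analytic and nonzero, and $P$ is spread. So there is a cube $Q_\circ$ on which $|f^*|\ge c$ and $P$ dominates $c$ times Lebesgue measure.

Let $D$ be truthful with $|D|=n$. Divide $Q_\circ$ into $(\lfloor n^{1/d}\rfloor+1)^d>n$ equal subcubes. One of them contains an open ball $B(z,b)$ with no teaching instance, where $b\ge c(n+1)^{-1/d}$. Define
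$$f(x)=\big(|x-z|^2-b^2\big)f^*(x).$$
The first factor is nonnegative at every teaching instance, so $f$ is consistent with $D$. Also $0<\|f\|\le C$.

On $B(z,b/2)$ we have $-yf(x)\ge cb^2$ almost surely. Therefore
$$L(f/\|f\|)\ge cb^{d+2}\ge c(n+1)^{-(d+2)/d}.$$
An $\epsilon$-teaching set must thus satisfy $n+1\ge c\,\epsilon^{-d/(d+2)}$. ∎

## D Proof of Theorem 3

**Proof of part 1.** Let $L_n$ be the empirical loss on $n$ independent examples from $P$. The loss is $1$-Lipschitz in $f(x)$, and $K(x,x)=1$. The Rademacher bound for the unit ball of a Hilbert space [Bartlett and Mendelson, 2002; Shalev-Shwartz and Ben-David, 2014, Chapter 26] gives
$$\mathbb E\sup_{\|f\|\le1}\big(L(f)-L_n(f)\big)\le2/\sqrt n.$$
The sample is truthful almost surely, so some truthful sample satisfies this bound. Every possible output on that sample has $L_n(f)=0$. Take $n=\lceil4/\epsilon^2\rceil$.

**Proof of part 2.** Identify $\mathbb R^m$ with the span of the $m$ basis vectors, and suppose that $|D|\le m/2$. The vectors $u\in\mathbb R^m$ orthogonal to all teaching instances form a subspace of dimension at least $m/2$.

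Let $u$ be an extreme point of the intersection of this subspace with $[-1,1]^m$. At least $m/2$ of its coordinates equal $\pm1$. Hence $\|u\|_1\ge m/2$ and $|u|\le\sqrt m$.

By (1), the function $f(x)=G(x)\langle u,x\rangle/|u|$ has unit norm. It vanishes on $D$, so both $f$ and $-f$ are possible outputs. Moreover,
$$L(f)+L(-f)=\frac{e^{-1/2}\|u\|_1}{m|u|}\ge\frac1{2\sqrt{em}}.$$
One of the two has loss at least $1/(4\sqrt{em})$, which exceeds $\epsilon$ because $16e<44$. ∎
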